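\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ord}{\operatorname{ord}}

\title{One voltage trace determines a non-resonant\\ conductance-based neuron model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reconstruction of the state and parameters of a neuron model from its membrane potential when no exciting input is applied. The models have one compartment, a constant injected current lumped with the leak, and at least two gates, all of first order with Hodgkin--Huxley or Boltzmann kinetics. We impose explicit non-resonance conditions, which the squid axon model of 1952 satisfies, and prove that the gating variables are algebraically independent along every solution with non-constant voltage. Two such models that share a non-constant voltage trace on an interval, however short, then have the same channels, gate exponents, kinetics, reversal potentials and conductance-to-capacitance ratios. The initial state need not be generic, so periodic spike trains are covered. In compact, non-redundantly parameterized families of such models the reconstruction is Lipschitz stable, and linear and nonlinear excitation conditions hold along solutions that stay away from equilibria.
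\end{abstract}

\noindent\textit{Keywords:} Identifiability, persistency of excitation, nonlinear parametrization, Hodgkin--Huxley equations, differential algebra.

\section{Introduction}

Adaptive observers are available for wide classes of nonlinearly parameterized systems, including models of neurons \citep{Tyukin2013,Burghi2024}. Their parameter estimates converge under persistency of excitation. For a free-running oscillator this hypothesis cannot be arranged by choosing an input. It is a property of the oscillator itself, and it is usually assumed.

\citet{Tyukin2014} showed why it matters. They gave two versions of a neural oscillator with almost the same voltage trace and different numbers of equilibria, and designed an observer that uses prior constraints to choose between them. This raises a basic question. Is the missing information absent from the trace, or is it only hard to extract?

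The natural setting for this question is that of the equations of \citet{HH1952},
\begin{equation}\label{eq:HH}
\begin{split}
C\dot V&=I-g_L(V-E_L)-g_{Na}m^3h(V-E_{Na})-g_Kn^4(V-E_K),\\
\dot x&=\alpha_x(V)(1-x)-\beta_x(V)x,\qquad x\in\{m,h,n\},
\end{split}
\end{equation}
and their extensions with more channels. Very different parameter values in such models are known to produce similar activity \citep{Goldman2001,Prinz2004}. We ask whether they can produce exactly the same spike train.

Earlier results do not settle this. \citet{Csercsik2012} and \citet{Walch2016} study identifiability under voltage clamp, where $V$ is imposed by the experimenter. Estimation from recorded voltage has been demonstrated numerically with rich injected currents \citep{Meliza2014,Taylor2020}. Algebraic identifiability tests \citep{Hong2020} concern generic initial states and inputs, and a limit cycle may lie in the exceptional set. The single-trajectory results of \citet{Shumaylov2025} use the full state. For the FitzHugh--Nagumo model, a periodic voltage is known to be exciting \citep{FHN2026}. That proof compares the upward and downward crossings of a voltage level and relies on the model being of second order. We are not aware of a corresponding result for \eqref{eq:HH}.

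Here we answer the question for single-compartment models with any number of channels and at least two first-order gates, under the non-resonance conditions of Definition~\ref{def:adm}. Within this class, any non-constant piece of a voltage trace determines the whole model and its hidden state. The number of channels need not be known. Models with instantaneous gating, such as the example in \citet{Tyukin2014}, are outside the class.

The main step is to show that no solution with non-constant voltage obeys a hidden algebraic relation. If one did, $\dot V$ would be an algebraic function of $V$, of some gates, and of the exponentials in the rate functions. As a function of the exponentials it turns out to have neither poles nor growth, so it cannot depend on them. The gate equations then give a contradiction. Our tools are classical. Pole counting in differential fields comes from Liouville's theory of integration \citep{Rosenlicht1972}. Absence of invariant algebraic curves was proved for the van der Pol oscillator by \citet{Odani1995}. Reading parameters from the complex poles of sigmoids is an idea of \citet{Fefferman1994}, who used it for feedforward networks.

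Section~\ref{sec:problem} describes the models, and Section~\ref{sec:adm} states the non-resonance conditions. Section~\ref{sec:main} contains the main results, Section~\ref{sec:example} gives examples, and Section~\ref{sec:conclusion} concludes. Two technical lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

We consider systems
\begin{equation}\label{eq:model}
\begin{split}
\dot V&=W(V,x)=-g_0(V-E_0)-\sum_{c=1}^M g_c(V-E_c)\,O_c(x),\qquad O_c(x)=\prod_{j\in c}x_j^{\nu_j},\\
\dot x_j&=f_j(V,x_j)=a_j(V)-b_j(V)x_j,\qquad j=1,\dots,N,
\end{split}
\end{equation}
in which only $V$ is measured. The numbers $g_0,\dots,g_M>0$ are conductances divided by the capacitance. A constant injected current is absorbed in $E_0$. The exponents $\nu_j$ are positive integers. Each gate $j$ belongs to exactly one channel $c$. Each channel has an activation gate, an inactivation gate, or one of each. There are two types of gates.

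An \emph{H-gate} has the kinetics of Hodgkin and Huxley. Here $b=u+w$, where
\begin{equation}\label{eq:H}
u=A_1e^{-\gamma V},\qquad
w=\frac{A_2}{1+e^{-\lambda(V-\theta)}}\quad\text{or}\quad
w=\frac{A_2(V-\theta)}{1-e^{-\lambda(V-\theta)}},
\end{equation}
with $A_1,A_2,\gamma,\lambda>0$ and $\theta\in\Real$. We set $a=w$ for activation and $a=u$ for inactivation.

A \emph{B-gate} has a Boltzmann steady state:
\begin{equation}\label{eq:B}
a=\frac{b}{1+e^{\mp\lambda(V-\theta)}},\qquad b=\frac{\Phi(V)}{\Psi(V)},\qquad \lambda>0,\ \theta\in\Real,
\end{equation}
with the upper sign for activation. The functions $\Phi,\Psi$ are finite real linear combinations of exponentials $e^{\mu V}$, $\mu\in\Real$, and are positive on $\Real$. We require that, for some $\gamma\ge0$, the function $b(V)e^{-\gamma|V|}$ has finite positive limits as $V\to\pm\infty$. This includes constant rates, hyperbolic cosine rates, and the usual sigmoidal or bell-shaped time constants with a positive floor.

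For both types, the steady state $a/b$ tends to $0$ at one end of the real line and to $1$ at the other.

The problem is to decide whether a record of $V$ determines \eqref{eq:model} and its state, whether it does so stably, and whether the solutions supply their own excitation.

\section{Admissible Models}\label{sec:adm}

Let $\Pi_j$ be the denominator of gate $j$. For an H-gate this is the denominator of $w$ in \eqref{eq:H}. For a B-gate it is $\Psi\cdot(1+e^{\mp\lambda(V-\theta)})$. It vanishes at the point
\[
V_j=\theta_j+\pi\ii/\lambda_j,
\]
except that for the second form of $w$ we take $V_j=\theta_j+2\pi\ii/\lambda_j$.

\begin{defn}\label{def:adm}
Model \eqref{eq:model} is \emph{admissible}, or non-resonant, if $N\ge2$ and the following hold.
\begin{itemize}
\item[(A1)] The thresholds $\theta_j$ are pairwise distinct. Each $\Pi_j$ has only simple zeros in $\Comp$, and $\Pi_l(V_j)\ne0$ for $l\ne j$. For B-gates, $\Phi_j(V_j)\ne0$.
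\item[(A2)] The functions $b_j$ are pairwise distinct, and so are the non-zero numbers $\gamma_j$. If the model has an H-gate, then each of its B-gates has constant $b_j$.
\item[(A3)] The threshold of each H-gate differs from the reversal potential of its channel. The following numbers are pairwise distinct over the H-gates:
\[
\kappa_j=\nu_j(\gamma_j+\lambda_j)\ \text{ for activation},\qquad
\kappa_j=\gamma_j+\lambda_j\ \text{ for inactivation}.
\]
\end{itemize}
\end{defn}

For a model built from H-gates and constant-rate B-gates, these conditions remove only finitely many hyperplanes from the parameter space.

We now introduce the algebraic notation. Take any finitely generated subgroup of $\Real$ that contains the exponents in the rate functions under discussion. Let $\mu_1,\dots,\mu_r$ be a basis of it, and put $e_l=e^{\mu_lV}$. The functions $V,e_1,\dots,e_r$ are algebraically independent. Define
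\[
\FF=\Comp(V,e_1,\dots,e_r),\qquad R=\FF[x_1,\dots,x_N],\qquad
\delta=W\partial+\sum_{j=1}^N f_j\partial_j .
\]
Here $\partial=d/dV$ acts on coefficients and $\partial_j=\partial/\partial x_j$. Thus $\delta$ is the derivative along \eqref{eq:model}. Write $\Comp[e^{\pm1}]$ for the ring of Laurent polynomials in $e_1,\dots,e_r$.

Every non-unit of $\Comp[e^{\pm1}]$, viewed as a function of $V$, has a complex zero. Hence $\Pi_j$ is square-free by (A1). So all $a_j,b_j$ have at most a simple pole along each irreducible $Q\in\Comp[e^{\pm1}]$.

Let $Q_j$ be an irreducible factor of $\Pi_j$ that vanishes at $V_j$. By (A1), $f_j$ has a pole along $Q_j$ and no other $f_l$ does. Its residue $\rho_j=Q_jf_j \bmod Q_j$ is as follows:
\begin{equation}\label{eq:res}
\begin{array}{ll}
\text{B-gate:}& \rho_j\ne0\text{ does not depend on }x,\text{ and }Q_jb_j\equiv0;\\[2pt]
\text{H-gate:}& \rho_j=-r_j(x_j-\ell_j),\text{ where }r_j\equiv Q_jb_j\not\equiv0\text{ and }\ell_j\in\{0,1\}.
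\end{array}
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Absence of hidden relations}

\begin{thm}\label{thm:indep}
Let \eqref{eq:model} be admissible. Then the only prime ideal $\pp\subset R$ with $\delta\pp\subset\pp$ is zero. Consequently, along every solution with non-constant $V$, the functions $x_1(t),\dots,x_N(t)$ are algebraically independent over the field generated over $\Comp$ by $V(t)$ and all $e^{\mu V(t)}$, $\mu\in\Real$.
\end{thm}

We need a standard fact on orders of poles, proved in the Appendix.

\begin{lem}\label{lem:val}
Let $F$ be a field of rational functions over $\Comp$, $Q$ an irreducible polynomial, and $L$ a finite extension of $F$. Let $v$ be an extension of the $Q$-adic valuation to $L$, with $v(Q)=1$. Let $\Delta$ be a derivation of $F$ over $\Comp$ that preserves the local ring at $Q$, extended to $L$. For non-zero $y\in L$:
\begin{itemize}
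\item[(i)] $v(\Delta y)\ge v(y)-1$;
\item[(ii)] if $\Delta Q=0$, then $v(\Delta y)\ge v(y)$;
\item[(iii)] if $v(\Delta Q)=0$, then $v(\Delta y)=v(y)-1$ when $v(y)\ne0$, and $v(\Delta y)>-1$ when $v(y)=0$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Solutions are analytic. If $V(t)$ is non-constant, substitution maps $R$ to the field of meromorphic germs in $t$ and takes $\delta$ to $d/dt$. The kernel is a $\delta$-stable prime ideal. The subgroup used to define $\FF$ is arbitrary, so the second assertion follows from the first.

Let $\pp$ be a $\delta$-stable prime ideal, and let $L$ be the fraction field of $R/\pp$. Number the gates so that $\gamma_1\le\dots\le\gamma_N$. Let $S$ be the set of $j$ for which $x_j\in L$ is transcendental over $\FF(x_1,\dots,x_{j-1})$. We must show that $S$ contains every gate.

Put $K=\Comp(V,x_S)$ and $F=K(e_1,\dots,e_r)$. Then $F$ is a field of rational functions and $L$ is finite over $F$. Let $D$ be $d/dV$ at fixed $x_S$, so that $De_l=\mu_le_l$. Let $D_k=\partial/\partial x_k$ for $k\in S$. These commuting derivations extend uniquely to $L$, where
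\[
\delta=WD+\sum_{k\in S}f_kD_k .
\]
If $i\notin S$, then $x_i$ is algebraic over $\FF(x_k:k\in S,\ k<i)$. Its gate equation therefore reads
\begin{equation}\label{eq:key}
W\,Dx_i+\sum_{k\in S,\ k<i}f_k\,D_kx_i=a_i-b_ix_i .
\end{equation}
We will also use that
\begin{equation}\label{eq:exp}
D(ce^{\mu V})\ne0\quad\text{if }\mu\ne0\text{ and }c\ne0\text{ is algebraic over }K .
\end{equation}
Indeed, the Puiseux expansion of $Dc/c$ at $V=\infty$ is $O(1/V)$, so it cannot equal $-\mu$.

\medskip\noindent\emph{Step 1: $W\ne0$ in $L$.}
Suppose $W\in\pp$. Then $\pp$ is stable under the $\FF$-linear operator $\sum f_j\partial_j$. The products $\prod_j(x_j-a_j/b_j)^{n_j}$ form a basis of eigenvectors, with eigenvalues $-\sum n_jb_j$. Since $b_j>0$ on $\Real$, only the constant product has eigenvalue zero. Hence the component $W(V,a/b)\in\FF$ of $W$ lies in $\pp$, and so is zero. But it is negative for real $V>\max_cE_c$.

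\medskip\noindent\emph{Step 2: $W$ has no poles.}
Let $Q$ be irreducible in $K[e^{\pm1}]$, and let $v$ extend the $Q$-adic valuation to $L$. We claim that $v(W)\ge0$.

First, $v(DQ)=0$. Every monomial of $DQ$ occurs in $Q$. If $Q$ divided $DQ$, the quotient would therefore lie in $K$. The ratio of two terms of $Q$ would then be annihilated by $D$, contrary to \eqref{eq:exp}.

Suppose $v(W)<0$. Since $W$ is a polynomial in $V$ and $x$, we have $v(x_i)<0$ for some $i\notin S$. By Lemma~\ref{lem:val}(iii),
\[
v(W\,Dx_i)<v(x_i)-1 .
\]
All other terms of \eqref{eq:key} have valuation at least $v(x_i)-1$. If no rate has a pole along $Q$, this follows from Lemma~\ref{lem:val}(i). Otherwise we may take $Q\in\Comp[e^{\pm1}]$. Then $D_kQ=0$, and the bound follows from Lemma~\ref{lem:val}(ii) because the poles of the rates are simple. So \eqref{eq:key} fails, which proves the claim.

\medskip\noindent\emph{Step 3: $W$ does not grow exponentially as $V\to\pm\infty$.}
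Fix a sign, and let $\bar K$ be the algebraic closure of $K$. Consider formal series $\sum_\mu c_\mu e^{\pm\mu V}$ with $c_\mu\in\bar K$ and $\mu\in\Real$, in which every non-empty set of occurring exponents has a largest element. These Hahn series form an algebraically closed field \citep{MacLane1939}. It contains $F$, and $D,D_k$ act on it term by term. Fix any embedding of $L$ into this field over $F$. The embedding commutes with the derivations, because their extensions to $L$ are unique.

Write $\deg y$ for the largest exponent of $y$, and $[y]$ for the corresponding term. The derivations do not raise degrees. By \eqref{eq:exp}, $[Dy]=D[y]$ whenever $\deg y\ne0$.

Put $\sigma_j=\deg b_j$. Then $\sigma_j=\gamma_j$, except at $+\infty$ in a model with an H-gate, where all $\sigma_j$ are zero. By (A2),
\[
0\le\sigma_1\le\dots\le\sigma_N,\quad\text{with ties only at }0,\qquad\text{and}\qquad \deg a_j\le\sigma_j .
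\]

Suppose $\omega=\deg W>0$. Then $\deg x_i>0$ for some $i$, and necessarily $i\notin S$. The first term of \eqref{eq:key} has degree $\omega+\deg x_i$, and the others have degree at most $\sigma_i+\deg x_i$. Thus $\sigma_i\ge\omega>0$. It follows that $\sigma_k<\sigma_i$ for $k<i$, so the sum in \eqref{eq:key} has lower degree than $b_ix_i$. Therefore
\begin{equation}\label{eq:lead1}
\omega=\sigma_i,\qquad U\,DX=-[b_i]X,\qquad\text{where }U=[W],\ X=[x_i].
\end{equation}
The positive $\sigma_j$ are distinct, so $i$ is the only gate of positive degree. Hence its channel $c$ dominates $W$:
\begin{equation}\label{eq:lead2}
U=-g_c(V-E_c)X^{\nu_i}Y^{\nu_l}.
\end{equation}
Here $l$ is the other gate of the channel and $Y=[x_l]$. If there is no other gate, put $Y=1$ and $\nu_l=1$.

We claim that one of the following holds:
\begin{equation}\label{eq:alt}
DY=0,\qquad Y=[a_l]/[b_l],\qquad U\,DY=[a_l].
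\end{equation}
This is clear if there is no other gate. Otherwise $\sigma_l\ne\omega$, and there are four cases.
\begin{itemize}
\item If $\sigma_l<\omega$ and $l\in S$, then $DY=0$.
\item If $\sigma_l<\omega$ and $l\notin S$, take the terms of degree $\omega+\deg x_l$ in \eqref{eq:key} for gate $l$. Only $W\,Dx_l$ and $a_l$ can contribute, and $a_l$ cannot have higher degree. This gives the first or the third alternative.
\item If $\sigma_l>\omega$ and $l\notin S$, the left side of \eqref{eq:key} for gate $l$ has lower degree than $b_lx_l$. This gives the second alternative.
\item If $\sigma_l>\omega$ and $l\in S$, then $l>i$, so $D_lX=0$. Then \eqref{eq:lead1} gives $D_lU=0$, whereas \eqref{eq:lead2} gives $D_lU\ne0$. This case cannot occur.
\end{itemize}

We now examine these equations at the reversal potential. Embed $\bar K$ in the Puiseux series in $V-E_c$ with coefficients algebraic over $\Comp(x_S)$. For a single term $Z$ of a Hahn series, let $\ord Z$ be the order of its coefficient. If $\ord Z\ne0$, then $\ord DZ=\ord Z-1$. If $\ord Z=0$, then $\ord DZ>-1$. In particular, $\ord DZ$ never equals $-1$.

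The leading terms of the rates in \eqref{eq:lead1} and \eqref{eq:alt} are constant multiples of exponentials, times a factor $V-\theta$ in the case of the second form of $w$. By (A3) they have order zero.

Suppose $\ord X=0$. Then \eqref{eq:lead1} gives $\ord U<1$. Each alternative in \eqref{eq:alt} now implies $\ord Y\ge0$. So \eqref{eq:lead2} gives $\ord U\ge1$, a contradiction.

Suppose $\ord X\ne0$. Then \eqref{eq:lead1} gives $\ord U=1$, and \eqref{eq:lead2} gives $\ord Y\ne0$. Only the third alternative remains. It gives $\ord DY=-1$, which is impossible.

Thus $\deg W\le0$ for both signs and for every embedding.

\medskip\noindent\emph{Step 4: $W$ is algebraic over $K$.}
By Step 2, the coefficients of the monic minimal polynomial of $W$ over $F$ lie in $K[e^{\pm1}]$. By Step 3, they have degree at most zero for both signs. Hence they lie in $K$.

\medskip\noindent\emph{Step 5: every B-gate is in $S$.}
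Let $i\notin S$ be a B-gate, and let $v$ extend the $Q_i$-adic valuation. Steps 1 and 4 give $v(W)=0$. Also $v(a_i)=-1$, $v(b_i)\ge0$, and $v(f_k)\ge0$ for $k\in S$. We apply Lemma~\ref{lem:val}(ii),(iii) to \eqref{eq:key}. If $v(x_i)<0$, then $W\,Dx_i$ is the only term of least valuation. If $v(x_i)\ge0$, then $a_i$ is the only such term. Neither is possible.

\medskip\noindent\emph{Step 6: every H-gate is in $S$.}
Suppose that some gates lie outside $S$. By Step 5 they are H-gates. Use an embedding from Step 3 at $-\infty$. For $i\notin S$, put $z_i=x_i$ for activation and $z_i=1-x_i$ for inactivation. In both cases
\[
\delta z_i+b_iz_i=w_i .
\]
We have $\deg W=0$, and $\gamma_k<\gamma_i$ for $k<i$. So the expression for $\delta x_i$ in \eqref{eq:key} shows that $\delta z_i$ has lower degree than $b_iz_i$. Hence
\[
\deg z_i=\deg w_i-\gamma_i=-(\lambda_i+\gamma_i)<0 .
\]
Let $W^\circ\in K$ be the value of the polynomial $W$ when all these $z_i$ are set to zero. The difference $W-W^\circ$ lies in $\bar K$ and has no term of degree zero, so it vanishes.

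On the other hand, each channel with a gate outside $S$ contributes to $W-W^\circ$ a non-zero series of degree $-\kappa_i$. Here $i$ is its activation gate if that gate is outside $S$, and its inactivation gate otherwise. By (A3) these degrees are distinct, so $W-W^\circ\ne0$. This contradiction completes the proof.
\end{proof}

\subsection{Uniqueness of the model}

From now on $L=\FF(x_1,\dots,x_N)$ is the fraction field of $R$ for an admissible model. Theorem~\ref{thm:indep} restricts the linear differential equations that can be solved in $L$.

\begin{lem}\label{lem:lin}
Let $\beta\in\FF$.
\begin{itemize}
\item[(i)] If $y\in L$ and $\delta y+\beta y\in R$, then $y\in R$.
\item[(ii)] If $z\ne0$ is algebraic over $L$ and $\delta z=\beta z$, then $\beta=0$.
\item[(iii)] Let $\delta$ act on an $L$-vector space, additively and with the Leibniz rule. Non-zero vectors $m_j$ with $\delta m_j=-b_jm_j$, for different gates $j$, are linearly independent.
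\end{itemize}
\end{lem}

\begin{proof}
(i) By Theorem~\ref{thm:indep}, an irreducible $P\in R$ does not divide $\delta P$. So a pole of $y$ along $P$ would give $\delta y+\beta y$ a pole of higher order.

(ii) Let $n$ be the degree of $z$ over $L$. The norm $y\in L$ of $z$ satisfies $\delta y=n\beta y$. By (i), both $y$ and $1/y$ lie in $R$, so $y\in\FF$. Then $W\partial y=n\beta y$. Since $W\notin\FF$, both sides vanish.

(iii) Take a shortest relation $m_j+\sum_lc_lm_l=0$ and apply $\delta+b_j$. The result is shorter, so $\delta c_l=(b_l-b_j)c_l$ for each $l$. This contradicts (ii) and (A2).
\end{proof}

The next lemma is proved in the Appendix. Poles are taken along irreducible elements of $\Comp[e^{\pm1}]$.

\begin{lem}\label{lem:poly}
Let $y\in R$ satisfy $\delta y+\beta y=\varphi$. Assume that $\beta\in\FF$ has at most simple poles, and that $\varphi\in\FF+\FF x_j$, for some $j$, has at most double poles.
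\begin{itemize}
\item[(i)] For each irreducible $Q\in\Comp[e^{\pm1}]$, neither $y$ nor $Q\varphi$ has a pole along $Q$, and
\[
\sum_l(Qf_l)\,\partial_ly+(Q\beta)\,y\equiv Q\varphi \pmod Q .
\]
\item[(ii)] If $y$ has degree $d\ge1$ in $x$, then its homogeneous part $y_d$ of degree $d$ has constant coefficients.
\item[(iii)] If $y=c_1x_j+c_0$ with $c_1\in\Comp$ and $c_0\in\FF$, then $c_0$ is constant.
\end{itemize}
\end{lem}

\begin{thm}\label{thm:unique}
Suppose that solutions of two admissible models have the same non-constant voltage on an interval. Then, after renumbering the gates and channels, the two models have the same $N$, $M$, $O_c$, $g_c$, $E_c$, $a_j$ and $b_j$, and the two solutions coincide.
\end{thm}

\begin{proof}
Primes refer to the second model. If one of the models has no H-gate, let it be the first. Use one field $\FF$ for both. By Theorem~\ref{thm:indep}, we may regard $L$ and $L'$ as fields of meromorphic germs in $t$. Both contain $L_0=\FF(\dot V,\ddot V,\dots)$.

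\medskip\noindent\emph{Step 1: each $x'_k$ lies in $R$.}
The derivation $\delta$ preserves $L_0$, so it acts on the K\"ahler differentials of $L'$ over $L_0$. There
\[
\delta(dx'_k)=-b'_k\,dx'_k,\qquad \sum_k(\partial_kW')\,dx'_k=d\dot V=0 .
\]
All $\partial_kW'$ are non-zero. By Lemma~\ref{lem:lin}(iii) for the second model, all $dx'_k$ vanish. Thus each $x'_k$ is algebraic over $L_0$, and hence over $L$.

Fix $k$, and let $y\in L$ be the mean of the conjugates of $x'_k$ over $L$. Like $x'_k$, it solves
\begin{equation}\label{eq:y}
\delta y+b'_ky=a'_k .
\end{equation}
Lemma~\ref{lem:lin}(ii), applied to $x'_k-y$, gives $x'_k=y$. Lemma~\ref{lem:lin}(i) gives $y\in R$.

\medskip\noindent\emph{Step 2: $y$ is affine in one gate.}
Let $d$ be the degree of $y$ in $x$. If $d=0$, then $y$ is constant by Lemma~\ref{lem:poly}(iii). So $a'_k/b'_k$ is constant, which is false. Hence $d\ge1$. The part $y_d$ has constant coefficients, so it survives reduction modulo any $Q$.

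Suppose that $y_d$ depends on $x_l$. Lemma~\ref{lem:poly}(i) gives
\begin{equation}\label{eq:resy}
\rho_l\,\partial_ly\equiv Q_la'_k-(Q_lb'_k)\,y\pmod{Q_l}.
\end{equation}
We compare degrees in $x$, using \eqref{eq:res}.

If $l$ is a B-gate, the left side is non-zero of degree $d-1$. Hence $Q_lb'_k\equiv0$, $Q_la'_k\not\equiv0$ and $d=1$. So $k$ is a B-gate whose Boltzmann function has a pole at $V_l$. This forces $\theta'_k=\theta_l$.

If $l$ is an H-gate, both models have H-gates. By (A2), the poles of every gate then lie on the vertical line through its threshold. The left side of \eqref{eq:resy} has degree $d$, so $Q_lb'_k\not\equiv0$. Thus $k$ is an H-gate, and again $\theta'_k=\theta_l$.

Since thresholds are distinct, $y_d=c_1x_j^d$ for the single gate $j$ with $\theta_j=\theta'_k$. It remains to prove $d=1$ when $j$ is an H-gate. The top terms of \eqref{eq:resy} give $Q_jb'_k\equiv d\,Q_jb_j$. Exchanging the models shows that $x_j$ is a polynomial in $x'$ whose top part is a multiple of $(x'_k)^{d'}$, for some $d'\ge1$. In the second model, only gate $k$ has a pole along $Q_j$. So Lemma~\ref{lem:poly}(i) gives $Q_jb_j\equiv d'Q_jb'_k$. Hence $dd'=1$.

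\medskip\noindent\emph{Step 3: the models agree.}
By Lemma~\ref{lem:poly}(iii), $x'_k=c_1x_j+c_0$ with constants $c_1\ne0$ and $c_0$. Substitution in \eqref{eq:y} gives
\[
b'_k=b_j,\qquad a'_k/b'_k=c_1\,a_j/b_j+c_0 .
\]
Both steady states have the limits $0$ and $1$. Therefore $x'_k=x_j$ or $x'_k=1-x_j$.

By Theorem~\ref{thm:indep}, the equality $W'(V,x')=W(V,x)$ is now an identity of polynomials in $V$ and $x$. The map $k\mapsto j$ is one-to-one because it preserves thresholds. It is onto because $W$ involves every gate.

Suppose $x'_k=1-x_j$. Each variable occurs in only one $x$-monomial of $W$. So the channel containing $k$ must expand to a polynomial with only one non-constant $x$-monomial. This is possible only if $O'_c=1-x_j$. The coefficient of $Vx_j$ in $W$ would then be $g'_c>0$, which is false. Hence $x'_k=x_j$ and $a'_k=a_j$. Comparing the coefficients of $W$ and $W'$ completes the proof.
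\end{proof}

\subsection{Stability and excitation}

Consider a family of models with fixed channels, gate exponents and gate types. Let $g_c$, $E_c$ and the constants in \eqref{eq:H}, \eqref{eq:B} depend smoothly on a vector $p$ in an open set. Call the family \emph{non-redundant} if two conditions hold:
\begin{itemize}
\item different $p$ give different models, even after renumbering;
\item no derivative in a non-zero direction of $p$ annihilates $W$ and all $a_j,b_j$.
\end{itemize}
These conditions concern only the formulas, not the solutions.

Let $\mathcal P$ be the set of admissible $p$. For $q=(p,V(0),x(0))$ in $\mathcal Q=\mathcal P\times\Real\times[0,1]^N$, let $V_q$ be the voltage. The gates remain in $[0,1]$, and $V_q$ is bounded for $t\ge0$.

\begin{thm}\label{thm:stab}
Let the family be non-redundant, and let $T>0$.
\begin{itemize}
\item[(a)] If $q\in\mathcal Q$ and $V_q$ is non-constant, then the sensitivities $\partial V_q/\partial q_i$ are linearly independent on $[0,T]$.
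\item[(b)] Let $\mathcal K_0\subset\mathcal K\subset\mathcal Q$ be compact, with $V_q$ non-constant for all $q\in\mathcal K_0$. Then there is a constant $C$ such that
\begin{equation}\label{eq:lip}
\|q-q'\|\le C\max_{t\in[0,T]}|V_q(t)-V_{q'}(t)|\qquad\text{for all }q\in\mathcal K_0,\ q'\in\mathcal K .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(a) Let a tilde denote the derivative in some direction of $q$, and suppose $\tilde V=0$ on $[0,T]$. The variational equations become
\[
\delta\tilde x_j+b_j\tilde x_j=\tilde a_j-\tilde b_jx_j,\qquad
\sum_j(\partial_jW)\,\tilde x_j+\tilde W=0 .
\]
Here $\tilde W\in R$ and $\tilde a_j,\tilde b_j\in\FF$ are the derivatives of the formulas with respect to the parameters. They have at most double poles. Apply Lemma~\ref{lem:lin}(iii) to the space of meromorphic germs modulo $L$. It gives $\tilde x_j\in L$, and then $\tilde x_j\in R$ by Lemma~\ref{lem:lin}(i).

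Suppose that $y=\tilde x_j$ has degree $d\ge1$. For $l\ne j$, Lemma~\ref{lem:poly}(i) at $Q_l$ gives $\partial_ly\equiv0$. Hence $y_d=c_1x_j^d$. At $Q_j$ it gives
\[
\rho_j\,\partial_jy+(Q_jb_j)\,y\equiv Q_j(\tilde a_j-\tilde b_jx_j).
\]
For a B-gate, the left side has degree $d-1$ and the right side does not depend on $x$. So $d=1$. For an H-gate, the left side contains the term $(1-d)r_jc_1x_j^d$ and the right side has degree at most one. So again $d=1$.

By Lemma~\ref{lem:poly}(iii), which also covers $d=0$, we have $\tilde x_j=c_1x_j+c_0$ with constant coefficients. Substitution gives $\tilde b_j=0$ and $\tilde a_j=c_1a_j+c_0b_j$. So the variation of the steady state is $c_1a_j/b_j+c_0$. By \eqref{eq:H} and \eqref{eq:B}, this variation tends to zero as $V\to\pm\infty$. Hence $c_1=c_0=0$.

Thus $\tilde x=0$, all $\tilde a_j$ and $\tilde b_j$ vanish, and $\tilde W=0$ in $R$. By non-redundancy, the direction is zero.

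(b) If \eqref{eq:lip} fails, there are $q_n\in\mathcal K_0$ and $q'_n\in\mathcal K$, with $q_n\ne q'_n$, such that
\[
\max_{[0,T]}|V_{q_n}-V_{q'_n}|\,\big/\,\|q_n-q'_n\|\to0 .
\]
Pass to convergent subsequences. The two limits have the same non-constant trace, so they are equal by Theorem~\ref{thm:unique} and non-redundancy. The map $q\mapsto V_q\in C[0,T]$ is continuously differentiable near this limit. A limit of the unit vectors $(q_n-q'_n)/\|q_n-q'_n\|$ lies in the kernel of its derivative, contrary to (a).
\end{proof}

By \eqref{eq:lip} and Gronwall's inequality, disturbances and measurement errors of size $\Delta$ on $[0,T]$ move a best uniform fit over $\mathcal K$ by $O(\Delta)$. The excitation conditions follow as well.

\begin{cor}\label{cor:pe}
In a non-redundant family, let $p\in\mathcal P$ and $T>0$. Take a solution with $x(0)\in[0,1]^N$ whose forward orbit has no equilibrium in its closure, for example a non-constant periodic solution.
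\begin{itemize}
\item[(a)] Let $\phi(V,x)$ be a vector of linearly independent real polynomials, such as the regressor with entries $1,V,O_c,VO_c$. Then there is $\varepsilon>0$ such that
\[
\int_t^{t+T}\phi\,\phi^{\top}ds\ge\varepsilon I\qquad\text{for all }t\ge0 .
\]
\item[(b)] Let $\mathcal P'\subset\mathcal P$ be compact. For $p'\in\mathcal P'$, let $\hat x(t)\in[0,1]^N$ solve the gate equations with parameters $p'$, driven by the measured $V$. Then there is $\varepsilon>0$, independent of $p'$ and $\hat x(0)$, such that
\[
\max_{s\in[t,t+T]}\big|W(V(s),\hat x(s);p')-\dot V(s)\big|\ge\varepsilon\|p'-p\|\qquad\text{for all }t\ge0 .
\]
\end{itemize}
\end{cor}

\begin{proof}
The closure $\Gamma$ of the forward orbit is compact and forward invariant. A solution with constant voltage converges to an equilibrium. So every point of $\Gamma$ produces a non-constant voltage.

(a) The Gram matrix depends continuously on the initial point in $\Gamma$. It is positive definite there by Theorem~\ref{thm:indep}.

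(b) Let $\eta$ be the error under the maximum. The pair $(V,\hat x)$ solves model $p'$ with the disturbance $-\eta$ in the voltage equation. By Gronwall's inequality, $V$ is within $C'\max|\eta|$ on $[t,t+T]$ of the undisturbed voltage of model $p'$ started at $(V(t),\hat x(t))$. Now apply \eqref{eq:lip} with $\mathcal K_0=\{p\}\times\Gamma$.
\end{proof}

Part (b) is the counterpart for \eqref{eq:model} of the nonlinear excitation condition assumed by \citet{Tyukin2013,Tyukin2014}. Here the class of indistinguishable parameters is a single point and the lower bound is linear. Part (a) is ordinary persistency of excitation for the true gates. We do not claim it uniformly over incorrect kinetic parameters.

\section{Examples}\label{sec:example}

\emph{The squid axon.} With $V$ measured in millivolts of depolarization from rest, the rates in \eqref{eq:HH} are
\[
\begin{aligned}
\alpha_m&=\frac{0.1(V-25)}{1-e^{-(V-25)/10}},&
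\alpha_h&=0.07e^{-V/20},&
\alpha_n&=\frac{0.01(V-10)}{1-e^{-(V-10)/10}},\\
\beta_m&=4e^{-V/18},&
\beta_h&=\frac{1}{1+e^{-(V-30)/10}},&
\beta_n&=0.125e^{-V/80}.
\end{aligned}
\]
All three gates are H-gates, with the following data.
\[
\begin{array}{c|cccccc}
 &\nu&\theta&\lambda&\gamma&\kappa&E_c\\ \hline
m&3&25&1/10&1/18&7/15&115\\
h&1&30&1/10&1/20&3/20&115\\
n&4&10&1/10&1/80&9/20&-12
\end{array}
\]
The model is admissible for all positive conductances and every constant current. By Theorem~\ref{thm:unique}, no other admissible model, with any number of channels, reproduces an arc of one of its spike trains.

The model has $21$ continuous parameters: three pairs $(g_c,E_c)$ and five constants per gate. These are non-redundant. Indeed, $u$ fixes $A_1$ and $\gamma$, the poles of $w$ fix $\theta$ and $\lambda$, and then $w$ fixes $A_2$. The same holds to first order. By Theorem~\ref{thm:stab}(a), the sensitivity Gram matrix of these parameters and the four initial values is non-singular on every such arc. By Theorem~\ref{thm:indep}, the familiar approximate linear relation between $h$ and $n$ has no exact polynomial replacement.

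\medskip\noindent\emph{The barnacle muscle fiber.} The third-order model of \citet{ML1981} has two B-gates with
\[
\frac{a_j}{b_j}=\frac12\Big(1+\tanh\frac{V-\theta_j}{s_j}\Big),\qquad
b_j=A_j\cosh\frac{V-\theta_j}{2s_j},\qquad s_j>0 .
\]
Here $\lambda_j=2/s_j$, $\gamma_j=\lambda_j/4$ and $b_j(V_j)=A_j\cos(\pi/4)\ne0$. The model is admissible whenever $\theta_1\ne\theta_2$ and $s_1\ne s_2$.

\medskip\noindent\emph{A resonant model.} Some non-resonance condition is necessary. Take two single-gate channels with exponent one, equal conductances and equal reversal potentials. Let one gate activate and the other inactivate, both being B-gates with the same $b$, $\lambda$ and $\theta$. The relation $x_1+x_2=1$ is then invariant. On it the two channels act as a leak, and their kinetics leave no mark on $V$.

\section{Conclusion}\label{sec:conclusion}

Among admissible conductance-based models, similar voltage traces from different models are never exactly equal unless they are constant. One non-constant record determines the vector field, and with it the number and type of equilibria. Within this class, prior constraints on the dynamics may improve conditioning, but they are not needed for uniqueness.

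The constant in \eqref{eq:lip} comes from compactness and may be very large, so the results do not assert that estimation from noisy data is easy. We also do not claim that each of (A1)--(A3) is necessary. Instantaneous gates, calcium-dependent currents and models with several compartments remain to be treated.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:val}]
Choose a variable of $F$ that occurs in $Q$, and let $t=(t_1,\dots,t_s)$ be the remaining variables. Then $L$ is finite over $\Comp(t)(Q)$, and $v$ is trivial on $\Comp(t)$. By the Newton--Puiseux theorem, $L$ embeds in the Puiseux series in $Q$ with coefficients algebraic over $\Comp(t)$, in such a way that $v$ becomes the order of a series. Derivations extend uniquely to algebraic extensions, so
\[
\Delta y=(\Delta Q)\frac{\partial y}{\partial Q}+\sum_i(\Delta t_i)\frac{\partial y}{\partial t_i},
\]
with the partial derivatives taken term by term. The coefficients $\Delta Q$ and $\Delta t_i$ have non-negative order, and $\partial/\partial t_i$ does not lower orders. The derivative $\partial/\partial Q$ lowers a non-zero order by exactly one. It sends a series of order zero to a series of order greater than $-1$. All three assertions follow.
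\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
(i) Suppose $y=Q^{-n}\hat y$ with $n\ge1$, where $\hat y$ has no pole along $Q$ and $\hat y\not\equiv0$. Multiply the equation by $Q^{n+1}$ and reduce modulo $Q$:
\[
-n(\partial Q)W\hat y+\sum_l(Qf_l)\,\partial_l\hat y+(Q\beta)\hat y\equiv Q^{n+1}\varphi .
\]
This is an identity of polynomials in $x$ over the residue field, which contains $\Comp(V)$. As in Step 2 of the proof of Theorem~\ref{thm:indep}, $\partial Q\not\equiv0$. So the first term has higher degree in $x$ than the other terms on the left. The right side is affine in $x_j$ and involves no other gate. Hence $\hat y$ must be independent of $x$ modulo $Q$, and then $W$ can involve no gate other than $x_j$. This contradicts $N\ge2$.

Thus $y$ has no pole along $Q$. Multiplying the original equation by $Q$ now gives the remaining assertions.

(ii) All terms of the equation other than $W\partial y$ have degree at most $d$ in $x$. Since $W$ has positive degree, $\partial y_d=0$.

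(iii) The equation gives $W\partial c_0\in\FF+\FF x_j$. Since $W$ involves another gate, $\partial c_0=0$.
\end{proof}

\end{document}
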